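\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip,fullpage,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\SECE}{\mathrm{LS}\text{-}\mathrm{ECE}}
\newcommand{\dCE}{\mathrm{dCE}}
\newcommand{\Jet}{\mathcal{J}}
\newcommand{\ep}{\varepsilon}
\newcommand{\de}{\delta}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}

\title{When Can ECE Be Trusted? \\ An Analysis via Logit Trajectories}
\author{Claude}
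\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected calibration error (ECE) is discontinuous and cannot be estimated uniformly from samples, yet it behaves well on trained models. Chidambaram, Lee, McSwiggen and Rezchikov suggested that noise is responsible, and modeled it by perturbing every logit independently. We determine exactly when deterministic models behave as though this noise were present. Consider any piecewise smooth path of bounded logit functions, such as a training run, and average errors over time. We say that the path \textit{breaks ties} if inputs with nearly equal logits rarely keep nearly equal logits. This condition does not involve the labels. We prove that it is necessary and sufficient for the effect of logit noise to be polynomially small in total variation, uniformly over all labelings. If the logits are mildly anti-concentrated, it is also necessary and sufficient for binned ECE to converge to the true ECE at a polynomial rate, and for \textit{any} estimator to do so. When it holds, ECE is H\"older continuous along the path and polynomially equivalent to the distance to calibration, outside a small set of times. For an analytic network whose inputs have a bounded latent density, ties are broken if and only if the level sets of the predictor move. For logistic regression under gradient flow on a generic training set, they are broken for every bounded input distribution of dimension greater than one. No randomness in training is needed.
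\end{abstract}

\section{Introduction}
A classifier is calibrated when its predicted probabilities agree with the conditional frequencies of the labels. Since the work of \citet{guo2017}, most empirical claims about the calibration of neural networks have rested on a binned estimate of the expected calibration error (ECE).

Theory gives little reason to believe these estimates. ECE is a discontinuous function of the predictor, and it can be large for predictors that are arbitrarily close to calibrated \citep{kakade2008,blasiok2023}. If the predictions are continuously distributed, the labels can also hide miscalibration at a scale that no sample of a given size will resolve \citep{gupta2020,lee2023}.

\citet{chidambaram2024} characterized the discontinuities of ECE and proposed an explanation for their apparent absence in practice: the noise in data and training removes them. As a model of this noise, they added an independent perturbation to each logit. The resulting Logit-Smoothed ECE (LS-ECE) is continuous and estimable, and it agreed closely with binned ECE in their experiments. However, LS-ECE is the calibration error of a randomized predictor, whereas a trained network is a fixed function. Their analysis therefore leaves open whether the true ECE of that function can be measured with a reasonable amount of data.

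For a single function, the impossibility results settle the matter. But a trained model is one point on a path of models, and the labels are the same all along that path. To spoil a typical stopping time, one labeling would have to hide miscalibration from a continuum of predictors simultaneously. This leads to three questions:
\begin{itemize}
\item Along which paths does a deterministic model behave as if its logits had been smoothed?
\item Along which paths can the true ECE be estimated, and does binning suffice whenever anything does?
\item Does ordinary training produce such paths?
\end{itemize}

\subsection{Summary of Main Contributions}
\begin{enumerate}
\item In Section \ref{sec:ties}, we define tie breaking and state our main result, Theorem \ref{thm:main}. It answers the first two questions with one necessary and sufficient condition. The input space, the architecture and the conditional distribution of the labels are arbitrary.
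\item In Section \ref{sec:smooth}, we show that along a path that breaks ties, logit noise of size $\si$ changes the joint law of label and logit by only a power of $\si$ in total variation, on average over time. The main tool is decoupling for the moment curve.
\item In Section \ref{sec:est}, we deduce that ECE, LS-ECE and binned ECE agree up to polynomially small errors, and that ECE satisfies a H\"older form of lower semicontinuity at almost every time. We then prove the converse: if the logits are anti-concentrated and ties are not broken, no estimator has a polynomial rate.
\item In Section \ref{sec:training}, we verify the condition. We obtain an exact dichotomy for analytic networks of any depth, a sufficient condition for ReLU networks, and a sharp dimension threshold for logistic regression trained by gradient flow.
\end{enumerate}
These results separate polynomial rates from slower ones. The general exponents are small, and the constants depend on how fast the logits vary along the path, so we do not offer them as numerical error bars. The guarantees concern most times rather than all times, which the impossibility results make unavoidable.

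\subsection{Related Work}
\textbf{Estimation of ECE.} Known rates for a given predictor assume that its calibration curve is regular, for instance H\"older \citep{lee2023}, Lipschitz \citep{futami2024} or of bounded variation \citep{ciosek2025}. These are assumptions on the unknown labels. The alternative is to change the target, by smoothing the metric \citep{blasiok2024} or by randomizing the predictions \citep{chidambaram2024,ciosek2025,ciosek2026}. We keep the predictor and the metric, and allow every labeling. Our lower bound uses the familiar device of assigning random signs to small cells, as in \citet{lee2023}. The additional difficulty is that the cells must remain effective while the predictor changes.

\textbf{Projection theorems.} The idea that a measure of dimension greater than one has smooth one-dimensional images for typical parameters goes back to \citet{marstrand1954} and \citet{kaufman1968}; see \citet{peres2000} for transversal nonlinear families and \citet{wolff2000} for circles. For linear projections along a non-degenerate curve of directions, \citet{gan2022} proved preservation of dimension using the decoupling theorem of \citet{bdg2016}, and \citet{jeon2026} proved absolute continuity. In particular, absolute continuity of the logits of a linear model along such a curve is already known. \citet{zahl2023} proved sharp maximal estimates for smooth families of plane curves that forbid tangencies of some fixed order.

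Proposition \ref{prop:Lp} below is a version of the high-frequency estimate of \citet{gan2022}. Its proof follows their method, including the iteration of \citet{pramanik2007}, and we include it only to have the precise form we need. Our contribution is the characterization. It requires no linearity, finite-dimensional parametrization or bound on tangencies, and its converse holds against all estimators.

\section{Background}
\textbf{Notation.} We write $|E|$ for the Lebesgue measure of a set $E$, $d_{\mathrm{TV}}$ for total variation distance, and $\rho$ for the sigmoid function. The variable $\xi$ is a standard Gaussian independent of everything else. Constants $C$ may change from line to line, and never depend on the labeling.

The input $X$ has a fixed law $\pi_X$ on a Polish space $\Omega_X$, and $X'$ is an independent copy of $X$. A \textit{labeling} is any measurable $g^*:\Omega_X\to[0,1]$. It specifies the label $Y\in\{0,1\}$ through $\Prob(Y=1\mid X)=g^*(X)$. For a predictor $g:\Omega_X\to[0,1]$,
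\begin{equation}\label{eq:dual}
\ECE(g)=\E\big|\E[Y\mid g(X)]-g(X)\big|=\sup_{|f|\le1}\E\big[(Y-g(X))f(g(X))\big].
\end{equation}
In particular $\ECE(g)\le\|g^*-g\|_1$, where norms of predictors are taken in $L^1(\pi_X)$. The distance to calibration $\dCE(g)$ is the infimum of $\|g-g'\|_1$ over all $g'$ with $\ECE(g')=0$. It satisfies $\dCE\le\ECE$ \citep{blasiok2023}.

When $g=\rho\circ h$, we call $h$ the logit, and $\SECE_\si(h)$ is defined by \eqref{eq:dual} with $\rho(h(X)+\si\xi)$ in place of $g(X)$. Given $n$ independent samples $(X_i,Y_i)$ and the partition of $[0,1]$ into $m$ equal intervals $B_j$, the binned estimator is
\[
\widehat{\ECE}_{m,n}(g)=\sum_{j=1}^m\Big|\frac1n\sum_{i=1}^n(Y_i-g(X_i))\Ind_{g(X_i)\in B_j}\Big|.
\]

\begin{definition}[Path]
A \textit{path} is a jointly measurable family of logits $h_t:\Omega_X\to\R$, $t\in[0,1]$, with the following properties. Each trajectory $t\mapsto h_t(x)$ is continuous, and is smooth outside a finite set of \textit{breakpoints} depending measurably on $x$. The expected number of breakpoints of $X$ is at most some $B<\infty$. For each $j\ge0$ there is $M_j<\infty$ such that $|\partial_t^jh_t(x)|\le M_j$ away from the breakpoints. We write $g_t=\rho\circ h_t$ and $H_t=h_t(X)$.
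\end{definition}

No regularity in $x$ is required. On bounded inputs, examples include a smooth network under gradient flow, and a ReLU network whose weights are interpolated linearly between the iterates of any optimizer. The parameter $t$ can also be a hyperparameter on which the trained model depends smoothly. The path is fixed throughout: we condition on the training set and on all random seeds, and the labeling may depend on them.

\section{Tie Breaking}\label{sec:ties}
We start with an example. Let $X$ be uniform on $[0,1]^2$ and let $h_t(x)=x_1$ for all $t$. If labels are assigned at random to very thin vertical strips, then ECE is large at all times, while a sample is indistinguishable from fair coin flips. Now let $h_t(x)=x_1+tx_2$. Once $t$ is much larger than the width of a strip, each level set crosses many strips and their contributions cancel. It is less clear what happens if the labeling superposes a different pattern for each time, or if the trajectories are curved and highly tangent to each other.

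The relevant difference between the two paths can be seen without labels. At any one time, two inputs have logits within $\de$ of each other with probability at least of order $\de$, simply because logits are bounded real numbers. On the first path these near-ties persist, and on the second most of them do not. For an interval $I\subset[0,1]$, define the pseudometric
\[
d_I(x,x')=\sup_{t\in I}|h_t(x)-h_t(x')|.
\]

\begin{definition}[Tie Breaking]\label{def:ties}
A path \textit{breaks ties}, with exponent $c\in(0,1)$ and constant $K$, if the following holds for every $\de\in(0,1)$. Cut $[0,1]$ into $\lceil\de^{-c}\rceil$ equal closed intervals $I$, called windows. Then there are measurable sets $G_I\subset\Omega_X$ such that
\begin{align}
\sum_I|I|\,\Prob(X\notin G_I)&\le K\de^c,\label{eq:tb1}\\
\sum_I|I|\,\Prob\big(X,X'\in G_I,\ d_I(X,X')\le\de\big)&\le K\de^{1+c}.\label{eq:tb2}
\end{align}
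\end{definition}

Thus, after discarding a few inputs, we ask for some power saving over the trivial order $\de$, and we allow the long time $\de^c$ for it to appear. Informally, the random trajectory $t\mapsto H_t$ has dimension greater than one on typical windows. The second path above breaks ties with $c=1/2$, and the first does not break ties.

For the converse we must exclude paths on which ECE is easy to estimate for an unrelated reason, such as $X$ being constant. Let
\[
e_t(r)=\sup\{\Prob(H_t\in E):E\subset\R\text{ Borel},\ |E|<r\}.
\]
We say that the path is \textit{spread}, with exponent $\alpha\in(0,1]$, if $\int_0^1e_t(r)\,dt\le Cr^\alpha$ for all $r>0$. By H\"older's inequality, this holds whenever the $H_t$ have densities whose $L^q$ norms are integrable in $t$ for some $q>1$. Finally, we measure the effect of logit noise by
\[
\Delta_t(\si)=d_{\mathrm{TV}}\big((Y,H_t),(Y,H_t+\si\xi)\big).
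\]

\begin{theorem}[Characterization]\label{thm:main}
Fix $\pi_X$ and a path. Consider the following statements, where each of (ii)--(v) asserts a bound for some $C$ and $\beta\in(0,1]$, uniformly over all labelings.
\begin{enumerate}
\item[(i)] The path breaks ties.
\item[(ii)] $\int_0^1\Delta_t(\si)\,dt\le C\si^\beta$ for all $\si\in(0,1]$.
\item[(iii)] $\int_0^1|\ECE(g_t)-\SECE_\si(h_t)|\,dt\le C\si^\beta$ for all $\si\in(0,1]$.
\item[(iv)] $\E\int_0^1|\ECE(g_t)-\widehat{\ECE}_{m,n}(g_t)|\,dt\le Cm^{-\beta}+\sqrt{m/n}$ for all $m,n$.
\item[(v)] There are estimators $\widehat E_n(t)$, computed from $n$ labeled samples with full knowledge of $\pi_X$ and the path, such that $\E\int_0^1|\ECE(g_t)-\widehat E_n(t)|\,dt\le Cn^{-\beta}$ for all $n$.
\end{enumerate}
Then (i) and (ii) are equivalent. They imply (iii)--(v), and they imply that the path is spread. For a spread path, all five statements are equivalent.
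\end{theorem}

The proof occupies the next two sections.

\section{Smoothing Without Noise}\label{sec:smooth}
We prove that (i) implies (ii) one frequency at a time. Fix a real, even Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Set
\[
\chi_\la(u)=\la\chi(\la u),\qquad\psi_\la=\chi_\la-\chi_{\la/2},\qquad\psi=\psi_1,
\]
so that $\widehat\psi$ is supported in $\{1/2\le|\omega|\le2\}$. We treat polynomial trajectories first. The general case reduces to this one because, on a window of length $\de^c$, every smooth trajectory is within $o(\de)$ of a polynomial of degree $\lceil1/c\rceil$.

\subsection{Polynomial Trajectories}
We use the following theorem of \citet{bdg2016}. For this formulation, see \citet[Theorem 1.2 and Lemma 3.6]{glyz2021}.

\begin{theorem}[Decoupling]\label{thm:bdg}
Let $k\ge1$, $p=k(k+1)$ and $\ep>0$, and let $N$ be a power of two. Let $F_1,\dots,F_N$ be Schwartz functions on $\R^k$, with $\widehat F_i$ supported within distance $N^{-k}$ of $\{(\tau,\dots,\tau^k):\frac{i-1}N\le\tau\le\frac iN\}$. Then $\|\sum_iF_i\|_p\le C_{k,\ep}N^\ep(\sum_i\|F_i\|_p^2)^{1/2}$.
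\end{theorem}

By H\"older's inequality, and after renaming $\ep$, this gives
\begin{equation}\label{eq:dec}
\Big\|\sum_iF_i\Big\|_p^p\le C_{k,\ep}N^{p/2-1+\ep}\sum_i\|F_i\|_p^p.
\end{equation}
Let $\gamma(\tau)=(1,\tau,\dots,\tau^k)$, so that $b\cdot\gamma(\tau)$ is the polynomial with coefficients $b=(b_0,\dots,b_k)$. For a function $f$ on $[0,1]\times\R$, define
\[
T_kf(b)=\int_0^1\int_\R f(\tau,u)\,\psi(b\cdot\gamma(\tau)-u)\,du\,d\tau.
\]
We also fix a Schwartz function $\Phi$ on $\R^{k+1}$ with $|\Phi|\ge1$ on $[-1,1]^{k+1}$ and with $\widehat\Phi$ supported in the unit ball. All cubes are parallel to the axes.

\begin{proposition}\label{prop:Lp}
Let $k\ge0$, $\max\{1,k(k+1)\}\le p<\infty$ and $\ep>0$. For every cube $Q\subset\R^{k+1}$ of side $R\ge1$,
\[
\int_Q|T_kf|^p\le C_{k,p,\ep}R^\ep\|f\|_p^p.
\]
\end{proposition}

\begin{proof}
We induct on $k$. The case $k=0$ follows from the inequalities of Minkowski and Young. Let $k\ge1$. Since $T_k$ is bounded on $L^\infty$, interpolation reduces us to $p=k(k+1)$. Translating $b$ by $v$ amounts to replacing $f$ by $f(\tau,u+v\cdot\gamma(\tau))$, which has the same norm, so we may center $Q$ at the origin. By density, we may start from a bounded $f$ with compact support.

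Let $m=\lceil1/\ep\rceil$, and let $N$ be the least power of two that is at least $\max\{N_0,R^{1/(km)}\}$, where $N_0$ is a large constant depending on $k$. Put $\ell=N^{-m}$ and $R'=N\ell^{-k}$. Then
\begin{equation}\label{eq:scales}
N\le CR^\ep,\qquad\max\{R,\ell^{-1}\}\le R'\le CR^2.
\end{equation}
Cover the support of $\widehat\psi$ by a smooth partition of unity subordinate to $O(N^{k+1})$ intervals of length $N^{-k-1}$. The corresponding convolution kernels are uniformly bounded in $L^1$. At the cost of a factor $CN^{(k+1)p}$ in the final estimate, we may therefore assume that every $f(\tau,\cdot)$ has Fourier support in one such interval $\Lambda\subset\{1/4\le|\omega|\le3\}$. Fix $\omega_0\in\Lambda$.

For an interval $I\subset[0,1]$, let $F_I(b)=\Phi(b/R')\,T_k(\Ind_If)(b)$. This is a Schwartz function whose Fourier support lies within $1/R'$ of $\{\omega\gamma(\tau):\omega\in\Lambda,\ \tau\in I\}$.

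Suppose that $I=[\tau_0,\tau_0+r]$ with $r\ge N\ell$, and cut $I$ into $N$ equal intervals $I_i$. The invertible linear map $L$ defined by $L\gamma(\tau_0+r\tau)=\gamma(\tau)$ has norm at most $C_kr^{-k}$, and $r^{-k}/R'\le N^{-k-1}$. Hence $\omega_0^{-1}L$ maps the Fourier support of $F_{I_i}$ to within $C_kN^{-k-1}\le N^{-k}$ of $\gamma([\frac{i-1}N,\frac iN])$. After the corresponding linear change of variables, we can apply \eqref{eq:dec} in the last $k$ variables for each value of the first, and then integrate. This gives
\[
\|F_I\|_p^p\le CN^{p/2-1+\ep}\sum_i\|F_{I_i}\|_p^p.
\]
Starting from $[0,1]$ and iterating $m$ times, we obtain
\begin{equation}\label{eq:iter}
\int_Q|T_kf|^p\le C\ell^{1-p/2-\ep}\sum_{|I|=\ell}\|F_I\|_p^p.
\end{equation}

Now fix $I=[\tau_0,\tau_0+\ell]$ in this sum, and define $b'$ by $b\cdot\gamma(\tau_0+\ell\tau)=b'\cdot\gamma(\tau)$. The map $b\mapsto b'$ is triangular with diagonal $1,\ell,\dots,\ell^k$. It has determinant $\ell^{p/2}$ and norm at most $C_k$, and $b'_k=\ell^kb_k$. It therefore sends any cube $Q'$ of side $R'$ into the product of a cube of side $CR'$ in $\R^k$ and an interval of length $N$. Moreover,
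\[
T_k(\Ind_If)(b)=\ell\,T_{k-1}\tilde f(b'_0,\dots,b'_{k-1}),\qquad\tilde f(\tau,u)=f(\tau_0+\ell\tau,\,u+b_k'\tau^k),
\]
and $\|\tilde f\|_p^p=\ell^{-1}\|\Ind_If\|_p^p$ for every $b'_k$. Applying the inductive hypothesis for each $b_k'$ gives
\[
\int_{Q'}|T_k(\Ind_If)|^p\le C\ell^{p/2-1}N(R')^\ep\|\Ind_If\|_p^p.
\]
Summing over a tiling by cubes $Q'$ and using the decay of $\Phi$, we get the same bound for $\|F_I\|_p^p$. When we insert it in \eqref{eq:iter}, the factors $\ell^{1-p/2}$ and $\ell^{p/2-1}$ cancel. By \eqref{eq:scales}, the total loss is $CN^{(k+1)p+1}(R'/\ell)^\ep\le CR^{((k+1)p+5)\ep}$. Since $\ep$ is arbitrary, the induction closes.
\end{proof}

By duality, sufficiently many distinct polynomials cannot produce fine structure at a typical time.

\begin{lemma}\label{lem:poly}
Let $k\ge1$, $p=k(k+1)$, $R\ge1$ and $\ep>0$. Let $\mu$ be a positive measure on $[-R,R]^{k+1}$ of mass at most $1$ that gives mass at most $\theta$ to each unit cube. If $\mu_\tau$ is its image under $b\mapsto b\cdot\gamma(\tau)$, then
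\[
\int_0^1\|\mu_\tau*\psi\|_1\,d\tau\le C_{k,\ep}\big((\theta R^{1+\ep})^{1/p}+R^{-1}\big).
\]
\end{lemma}

\begin{proof}
Since $\mu_\tau$ is supported in $\{|u|\le(k+1)R\}$, the region $|u|>(k+2)R$ contributes at most $C/R$. Let $f(\tau,u)$ be zero on that region and equal to the sign of $(\mu_\tau*\psi)(u)$ elsewhere. The remaining contribution is $\int T_kf\,d\mu$, and $\|f\|_p^p\le CR$.

Set $F=\Phi(\cdot/R)T_kf$. Proposition \ref{prop:Lp} and the decay of $\Phi$ give $\|F\|_p^p\le CR^{1+\ep}$. The Fourier support of $F$ lies in a ball depending only on $k$, so $F=F*\vartheta$ for a fixed Schwartz function $\vartheta$. By H\"older's inequality, $|F|^p\le C|F|^p*|\vartheta|$. The assumption on cubes gives $\int|\vartheta(b-v)|\,d\mu(b)\le C\theta$ for every $v$. Hence
\[
\Big|\int T_kf\,d\mu\Big|^p\le\int|F|^p\,d\mu\le C\theta\|F\|_p^p\le C\theta R^{1+\ep}.\qedhere
\]
\end{proof}

\subsection{General Paths}
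The hypothesis of Lemma \ref{lem:poly} is preserved when $\mu$ is multiplied by any function with values in $[0,1]$. This is why we need no assumption on the labels.

\begin{theorem}\label{thm:smooth}
Suppose that the path breaks ties with exponent $c$ and constant $K$. Let $k=\lceil1/c\rceil$ and $\beta=c^3/24$. Then for every labeling and every $\si\in(0,1]$,
\[
\int_0^1\Delta_t(\si)\,dt\le C\si^\beta,
\]
where $C$ depends only on $c$, $K$, $B$ and $M_0,\dots,M_{k+1}$.
\end{theorem}

\begin{proof}
Fix $y\in\{0,1\}$ and let $\nu_t(E)=\Prob(Y=y,\ H_t\in E)$. We first show that
\begin{equation}\label{eq:decay}
\int_0^1\|\nu_t*\psi_\la\|_1\,dt\le C\la^{-\beta}\qquad(\la\ge1).
\end{equation}
The left side is at most $\|\psi\|_1$, so we may assume that $\de=1/\la$ is small. Take the windows and the sets $G_I$ of Definition \ref{def:ties}, and let $\ell\le\de^c$ be the window length. Let $G'_I$ consist of those $x\in G_I$ that have no breakpoint in $I$ and satisfy
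\begin{equation}\label{eq:light}
\Prob\big(X'\in G_I,\ d_I(x,X')\le\de\big)\le\de^{1+c/2}.
\end{equation}
Each breakpoint lies in at most two windows. So \eqref{eq:tb1}, \eqref{eq:tb2} and Markov's inequality give
\begin{equation}\label{eq:bad}
\sum_I|I|\,\Prob(X\notin G'_I)\le(K+2B)\de^c+K\de^{c/2}.
\end{equation}

Fix a window $I=[t_0,t_0+\ell]$. For $x\in G'_I$, Taylor's theorem gives a vector $b(x)\in[-C\la,C\la]^{k+1}$ such that
\begin{equation}\label{eq:taylor}
\big|\la h_{t_0+\ell\tau}(x)-b(x)\cdot\gamma(\tau)\big|\le\la M_{k+1}\ell^{k+1}\le M_{k+1}\de^c\qquad(0\le\tau\le1).
\end{equation}
Let $\mu(E)=\Prob(Y=y,\ X\in G'_I,\ b(X)\in E)$. If $x,x'\in G_I'$ and $b(x),b(x')$ lie in a common cube of side $1/(2k+2)$, then
\[
d_I(x,x')\le\de/2+2M_{k+1}\de^{1+c}\le\de.
\]
By \eqref{eq:light}, such a cube has $\mu$-mass at most $\de^{1+c/2}$. Lemma \ref{lem:poly} thus applies with $\theta=C\de^{1+c/2}$, $R=C\la$ and $\ep=c/4$. Since $p=k(k+1)\le6/c^2$, it yields
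\[
\int_0^1\|\mu_\tau*\psi\|_1\,d\tau\le C\de^{c/(4p)}\le C\de^\beta.
\]
Next, rescale the logit axis by $\la$, and use \eqref{eq:taylor} together with $\|\psi(\cdot-u)-\psi(\cdot-u')\|_1\le\|\psi'\|_1|u-u'|$. This gives
\[
\|\nu_{t_0+\ell\tau}*\psi_\la\|_1\le\|\mu_\tau*\psi\|_1+C\de^c+C\,\Prob(X\notin G'_I).
\]
Integrating in $\tau$, averaging over windows and applying \eqref{eq:bad} proves \eqref{eq:decay}.

By \eqref{eq:decay}, the series $\nu_t*\chi+\sum_{\la=2,4,8,\dots}\nu_t*\psi_\la$ converges in $L^1$ for almost every $t$. Its partial sums are $\nu_t*\chi_\la$, so its sum is $\nu_t$. Let $\varphi_\si$ be the density of $\si\xi$. We have $\psi_\la=\psi_\la*\chi_{2\la}$ and $\|\chi_\la-\chi_\la*\varphi_\si\|_1\le C\min\{1,\la\si\}$. Therefore
\[
\int_0^1\|\nu_t-\nu_t*\varphi_\si\|_1\,dt\le C\si+C\sum_{\la=2,4,8,\dots}\la^{-\beta}\min\{1,\la\si\}\le C\si^\beta.
\]
Summing over $y\in\{0,1\}$ completes the proof.
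\end{proof}

\begin{remark}
The exponent improves when first derivatives already break ties. Suppose that $(H_t,\partial_tH_t)$ has a density bounded uniformly in $t$. Run the proof with $k=1$ and windows of length $\ell\asymp\la^{-3/5}$, discarding only the inputs with a breakpoint in the window. Then $\theta\le C\la^{-2}/\ell$, and the error in \eqref{eq:taylor} is $C\la\ell^2$. Every $\beta<1/5$ is then admissible, whatever the input dimension. This special case is analogous to velocity averaging in kinetic theory \citep{golse1988}.
\end{remark}

\section{Estimation and Continuity of ECE}\label{sec:est}
\subsection{Consequences of Tie Breaking}
We pass from total variation to ECE by way of LS-ECE. The first inequality below is a quantitative form of the continuity in total variation used by \citet{chidambaram2024}.

\begin{lemma}\label{lem:witness}
For every $t$, every $\si\in(0,1]$ and every predictor $g'$,
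\begin{align}
|\ECE(g_t)-\SECE_\si(h_t)|&\le2\Delta_t(\si),\label{eq:w1}\\
\SECE_\si(h_t)&\le\ECE(g')+\si+C\si^{-1}\|g_t-g'\|_1,\label{eq:w2}
\end{align}
where $C$ depends only on $M_0$.
\end{lemma}

\begin{proof}
The two quantities in \eqref{eq:w1} equal $\sup_{|f|\le1}\E[(Y-\rho(V))f(V)]$, with $V=H_t$ and $V=H_t+\si\xi$ respectively. The integrand lies in $[-1,1]$, which proves \eqref{eq:w1}.

For $|f|\le1$, the function $f_\si(u)=\E f(u+\si\xi)$ is bounded by $1$ and is $\si^{-1}$-Lipschitz. Since $\rho$ is $1$-Lipschitz,
\[
\E\big[(Y-\rho(H_t+\si\xi))f(H_t+\si\xi)\big]\le\E\big[(Y-g_t(X))f_\si(H_t)\big]+\si.
\]
Let $\phi=f_\si\circ\rho^{-1}$ on $[\rho(-M_0),\rho(M_0)]$, extended continuously by constants to $[0,1]$. The map $v\mapsto(Y-v)\phi(v)$ is $C\si^{-1}$-Lipschitz. Replacing $v=g_t(X)$ by $v=g'(X)$ and using \eqref{eq:dual} proves \eqref{eq:w2}.
\end{proof}

\citet{chidambaram2024} showed that ECE is always lower semicontinuous. Along a path that breaks ties, this holds with a H\"older modulus.

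\begin{corollary}\label{cor:holder}
Suppose that the path breaks ties with exponent $c$, and let $\kappa=c^3/96$. For every labeling there is a function $A\ge0$ with $\int_0^1A(t)\,dt\le C$ such that, whenever $A(t)<\infty$,
\begin{equation}\label{eq:holder}
\ECE(g_t)\le\ECE(g')+A(t)\|g_t-g'\|_1^\kappa\qquad\text{for every predictor }g'.
\end{equation}
Consequently, for every $A_0>0$ there is a set of times of measure at least $1-C/A_0$ on which
\[
\dCE(g_t)\le\ECE(g_t)\le A_0\,\dCE(g_t)^\kappa\quad\text{and}\quad|\ECE(g_t)-\ECE(g_{t'})|\le A_0(M_1|t-t'|)^\kappa.
\]
\end{corollary}

\begin{proof}
With $\beta=c^3/24$, let $A(t)=C(1+\sum_{j\ge0}2^{j\beta/2}\Delta_t(2^{-j}))$. Theorem \ref{thm:smooth} bounds its integral. Let $r=\|g_t-g'\|_1\le1$, which we may assume is positive. Lemma \ref{lem:witness}, applied with $\si=2^{-j}\in(\sqrt r/2,\sqrt r]$, gives \eqref{eq:holder}. For the consequences, restrict to $\{A\le A_0\}$, and take $g'$ either calibrated or equal to $g_{t'}$.
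\end{proof}

\subsection{Necessity of Tie Breaking}
If ties persist, then on some window a non-negligible set of inputs travels in about $1/\de$ bundles of width $\de$. There is just enough room on the logit axis for these bundles to stay mostly apart. Signs attached to them are thus visible to ECE, but a small sample cannot detect them.

\begin{theorem}\label{thm:converse}
Suppose that the path is spread with exponent $\alpha$, and that statement (v) holds with exponent $\beta\le1$. Then the path breaks ties with exponent $c=\alpha^2\beta/100$.
\end{theorem}

\begin{proof}
Suppose not. Then there are arbitrarily small $\de$ for which \eqref{eq:tb1} and \eqref{eq:tb2} cannot both be met with $K=1$. (Otherwise we could take $G_I=\emptyset$ for the remaining $\de$ and enlarge $K$.) Fix such a $\de$, sufficiently small, and put
\[
\ep=\de^c,\qquad r=\ep^{2/\alpha},\qquad\ell=\ep^2r.
\]

\textit{Step 1: Cells.} For each window $I$, let $S_I=\{x:\Prob(d_I(x,X')\le\de)>\de\ep\}$. The complements of these sets satisfy \eqref{eq:tb2} with $K=1$, so
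\[
\sum_I|I|\,\Prob(X\in S_I)>\ep.
\]
Choose a maximal subset of $S_I$ whose points are at pairwise $d_I$-distance greater than $2\de$. The closed $\de$-balls around its points are disjoint, so it has at most $1/(\de\ep)$ points. Hence $S_I$ can be partitioned into at most $1/(\de\ep)$ measurable cells of $d_I$-diameter at most $4\de$.

\textit{Step 2: A short interval.} Since the path is spread and $c\le\alpha/4$,
\[
\int_0^1\big(e_t(r)+\de^{-\alpha/2}e_t(5\de)\big)\,dt\le C\ep^2\le\ep/2.
\]
Cut each window into intervals of length between $\ell/2$ and $\ell$. By averaging, one such interval $J$, contained in a window $I$, satisfies
\begin{equation}\label{eq:J}
\Prob(X\in S_I)-\frac1{|J|}\int_J\big(e_t(r)+\de^{-\alpha/2}e_t(5\de)\big)\,dt\ge\frac\ep2.
\end{equation}
Let $D_1,D_2,\dots$ be the cells of $S_I$. Each has probability at most $e_t(5\de)$ for every $t\in J$. So \eqref{eq:J} implies that $\Prob(X\in D_i)\le\de^{\alpha/2}$ for all $i$.

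\textit{Step 3: Labelings with different ECE.} Fix $t_0\in J$, let $a=\rho(-M_0)$, and let $\zeta_i$ be independent uniform signs. Since $a\le g_{t_0}\le1-a$, both
\[
g^*_0=g_{t_0}\qquad\text{and}\qquad g^*_\zeta=g_{t_0}+a\sum_i\zeta_i\Ind_{D_i}
\]
are labelings. Write $\ECE_0$ and $\ECE_\zeta$ for the corresponding errors, and fix $t\in J$. We have $|g_t-g_{t_0}|\le M_1\ell$, so $\ECE_0(g_t)\le M_1\ell$. Partition $\R$ into half-open intervals $U$ of length $\de$, and let $w_{iU}=\Prob(X\in D_i,\ H_t\in U)$. By \eqref{eq:dual},
\[
\ECE_\zeta(g_t)\ge a\sum_U\Big|\sum_i\zeta_iw_{iU}\Big|-M_1\ell.
\]
Each set $h_t(D_i)$ meets at most five intervals $U$, so at most $5/(\de\ep)$ of the $w_{iU}$ are nonzero. Call $U$ \textit{crowded} if $w_{iU}\ne0$ for more than $5/(\ep r)$ indices $i$. There are fewer than $r/\de$ crowded intervals, so $H_t$ falls in one of them with probability at most $e_t(r)$. For every other $U$, the Khintchine and Cauchy--Schwarz inequalities give
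\[
\E_\zeta\Big|\sum_i\zeta_iw_{iU}\Big|\ge\Big(\frac13\sum_iw_{iU}^2\Big)^{1/2}\ge\Big(\frac{\ep r}{15}\Big)^{1/2}\sum_iw_{iU}.
\]
Sum over these $U$, average over $t\in J$, and apply \eqref{eq:J} to get
\[
\frac1{|J|}\int_J\big(\E_\zeta\ECE_\zeta(g_t)-\ECE_0(g_t)\big)\,dt\ge\frac{a\ep}2\Big(\frac{\ep r}{15}\Big)^{1/2}-2M_1\ell.
\]
Because $\ep(\ep r)^{1/2}/\ell=(\ep r)^{-1/2}$, the right side exceeds $2\ell$ when $\de$ is small. Therefore
\begin{equation}\label{eq:gap}
\E_\zeta\int_J\ECE_\zeta(g_t)\,dt-\int_J\ECE_0(g_t)\,dt\ge\ell^2\ge\de^{8c/\alpha}.
\end{equation}

\textit{Step 4: Indistinguishability.} Let $n=\lfloor\de^{-\alpha/8}\rfloor$. Compare a sample of size $n$ drawn under $g_0^*$ with one drawn under $g_\zeta^*$ for a random $\zeta$. The inputs have the same law in both cases. Given inputs of which no two share a cell, the labels also have the same law: they are independent with means $g_{t_0}(X_j)$. By Step 2, the two samples are therefore within $n^2\de^{\alpha/2}\le\de^{\alpha/4}$ in total variation.

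We may clip the estimator to $[0,1]$. The expectations of $\int_J\widehat E_n(t)\,dt$ under the two laws then differ by at most $\de^{\alpha/4}$. Combining this with (v) and \eqref{eq:gap} gives
\[
\de^{8c/\alpha}\le2Cn^{-\beta}+\de^{\alpha/4}\le C'\de^{\alpha\beta/8}.
\]
Since $8c/\alpha=0.08\,\alpha\beta<\alpha\beta/8$, this is false for small $\de$.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:smooth} shows that (i) implies (ii), and \eqref{eq:w1} shows that (ii) implies (iii).

Assume (iii). Let $g'_t$ replace $g_t$ by its conditional mean on each bin $B_j$. Then $\|g_t-g'_t\|_1\le1/m$ and
\[
\ECE(g'_t)=\sum_j\big|\E[(Y-g_t(X))\Ind_{g_t(X)\in B_j}]\big|\le\ECE(g_t).
\]
Applying (iii) and \eqref{eq:w2} with $\si=m^{-1/2}$ gives $\int_0^1|\ECE(g_t)-\ECE(g_t')|\,dt\le Cm^{-\beta/2}$. Bounding the sampling error in each bin by its standard deviation gives
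\[
\E\big|\widehat{\ECE}_{m,n}(g_t)-\ECE(g'_t)\big|\le\sum_j\sqrt{\Prob(g_t(X)\in B_j)/n}\le\sqrt{m/n}.
\]
This proves (iv), and taking $m=\lceil\sqrt n\rceil$ in (iv) gives (v).

For $r\le1$ and any labeling, $e_t(r)\le\Delta_t(\sqrt r)+\sqrt r$, since $H_t+\sqrt r\xi$ has density at most $r^{-1/2}$. Thus (ii) implies that the path is spread. Finally, for a spread path, (v) implies (i) by Theorem \ref{thm:converse}. In particular, (ii) implies (i) for every path.
\end{proof}

\begin{remark}
The implications from (i) to (ii)--(v) also hold for top-class ECE. Take $h_t$ to be the logit of the largest predicted probability, let the label at time $t$ indicate a correct prediction, and count changes of the predicted class as breakpoints. For inputs in $G'_I$ the label is constant over $I$, which is all that the proof of Theorem \ref{thm:smooth} uses. The later steps treat one time at a time.
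\end{remark}

\textbf{Comparison to existing estimation results.} The consistency theorem of \citet{chidambaram2024} for the true ECE has no rate, and it assumes almost everywhere continuous densities for the logit given the label. The rates of \citet{futami2024} and \citet{ciosek2025} for unperturbed predictors restrict the calibration curve. Theorem \ref{thm:main} gives a time-averaged rate over all labelings. It also shows that, on spread paths, ordinary binning has a polynomial rate whenever any method does.

\section{Training Runs That Break Ties}\label{sec:training}
It remains to check Definition \ref{def:ties} for actual models. It is enough that some finite jet
\[
\Jet_t(x)=\big(h_t(x),\partial_th_t(x),\dots,\partial_t^qh_t(x)\big),\qquad q\ge1,
\]
have dimension greater than one away from a degenerate set. Events involving $\Jet_t(X)$ are understood to exclude breakpoints.

\begin{lemma}\label{lem:jet}
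Suppose there are $s>1$, $a_1>0$, $a_2\ge0$ and a measurable $W(t,x)\ge0$ such that, for all $\ep\in(0,1]$ and $r>0$,
\[
\int_0^1\Prob(W(t,X)\le\ep)\,dt\le C\ep^{a_1},\qquad\sup_u\Prob\big(W(t,X)>\ep,\ |\Jet_t(X)-u|\le r\big)\le C\ep^{-a_2}r^s,
\]
the second bound holding for almost every $t$. Then the path breaks ties with $c=(s-1)/(1+qs+a_2/a_1)$.
\end{lemma}

\begin{proof}
Let $\ep=\de^{c/a_1}$. In each window $I$, choose a time $t_I$ at which the second bound holds and $\Prob(W(t_I,X)\le\ep)$ is at most its average over $I$. Let $G_I$ be the set of $x$ with $W(t_I,x)>\ep$ and no breakpoint in $I$. Then \eqref{eq:tb1} holds.

Write $I=[t_0,t_0+\ell]$, where $\de^c/2\le\ell\le\de^c$. Suppose that $x,x'\in G_I$ and $d_I(x,x')\le\de$. The function $D(\tau)=h_{t_0+\ell\tau}(x)-h_{t_0+\ell\tau}(x')$ satisfies $|D|\le\de$ on $[0,1]$. For a fixed integer $j>\max\{q,1/c\}$, it also satisfies $|D^{(j)}|\le2M_j\ell^j\le2M_j\de$. By the Landau--Kolmogorov inequality on $[0,1]$, all intermediate derivatives are at most $C\de$. Hence $|\Jet_{t_I}(x)-\Jet_{t_I}(x')|\le C\de^{1-qc}$. Each probability in \eqref{eq:tb2} is therefore at most $C\de^{-ca_2/a_1+s(1-qc)}=C\de^{1+c}$.
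\end{proof}

\subsection{Deep Networks}
Let $X$ have a bounded density on $[0,1]^d$. One can regard $X$ as a latent variable and $h_t$ as the network composed with a map that generates the data, so the observed inputs may lie on a low-dimensional manifold. Here ``analytic'' means real analytic on a neighborhood of $[0,1]\times[0,1]^d$. We say that an analytic function $h_t(x)$ \textit{moves its level sets} if $\nabla_xh_t(x)$ and $\partial_t\nabla_xh_t(x)$ are linearly independent at some point $(t,x)$.

\begin{theorem}\label{thm:deep}
Let $X$ have a bounded density on $[0,1]^d$.
\begin{enumerate}
\item[(a)] Suppose that a path agrees at almost every $(t,x)$ with one of finitely many analytic functions, each of which moves its level sets. Then the path breaks ties.
\item[(b)] For an analytic path with $\nabla_xh\not\equiv0$, each of the statements (i)--(v) holds if and only if $h$ moves its level sets.
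\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two standard estimates. Let $F(t,x)\in\R^j$ be analytic, and let $W$ be the absolute value of a $j\times j$ minor of $D_xF$ that is not identically zero. Then for some $a_1>0$, all $\ep\in(0,1]$, all $t$ and all Borel $E\subset\R^j$,
\begin{equation}\label{eq:analytic}
|\{(t,x):W\le\ep\}|\le C\ep^{a_1},\qquad|\{x:W(t,x)>\ep,\ F(t,x)\in E\}|\le C\ep^{-j-1}|E|.
\end{equation}
The first is the sublevel set estimate for a nonzero analytic function, a consequence of Weierstrass preparation. For the second, freeze the $d-j$ coordinates not used in the minor, and cut $[0,1]^j$ into $O(\ep^{-j})$ cubes whose side is a small multiple of $\ep$. If a cube contains a point with $W>\ep$, then the least singular value of the Jacobian there is at least $\ep/C$. The Jacobian varies by less than this over the cube, so $F$ is injective on it. By change of variables, the cube contributes volume at most $|E|/\ep$. Summing over cubes and integrating over the frozen coordinates gives the estimate.

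(a) Call the analytic functions $h^i$. Apply \eqref{eq:analytic} to each $F^i=(h^i,\partial_th^i)$ with $j=2$, and let $W$ be the minimum of the resulting functions $W^i$. For fixed $x$, a time at which $h=h^i$ but $\partial_th\ne\partial_th^i$ is an isolated zero of $h-h^i$, so there are only countably many such times. Hence, for almost every $(t,x)$, the first-order jet $\Jet_t(x)$ equals some $F^i(t,x)$. Lemma \ref{lem:jet} now applies with $q=1$, $s=2$ and $a_2=3$.

(b) Applying \eqref{eq:analytic} with $F=h$, $j=1$ and $\ep=r^{1/3}$ shows that the path is spread. By Theorem \ref{thm:main} and part (a), it remains to show that ties are not broken if $h$ does not move its level sets.

The zero set of $\nabla_xh$ is null. So we can choose an interior point $(t_0,x_0)$ with $x_0$ in the support of $\pi_X$ and $\nabla_xh_{t_0}(x_0)\ne0$. Near this point, $\partial_t\nabla_xh$ is parallel to $\nabla_xh$, so the direction of $\nabla_xh_t(x)$ does not depend on $t$. Use $h_{t_0}$ as the first of $d$ local coordinates, and take a small coordinate box $V$ around $x_0$ and a small interval $J$ around $t_0$. On $J\times V$ we then have $h_t(x)=\Psi(t,h_{t_0}(x))$ with $\Psi$ Lipschitz. Thus $V$ can be partitioned into $O(1/\de)$ sets of $d_J$-diameter at most $\de$.

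Suppose that \eqref{eq:tb1} holds and $\de$ is small. Then the windows $I\subset J$ with $\Prob(X\in G_I\cap V)\ge\Prob(X\in V)/2>0$ have total length at least $|J|/2$. For each of them, Cauchy--Schwarz shows that the probability in \eqref{eq:tb2} is at least $\de/C$. So \eqref{eq:tb2} fails.
\end{proof}

Part (b) covers every gradient flow trajectory of a network with analytic activations and loss, at any depth and from any initialization. The excluded runs are those that locally just reparametrize a fixed score, as temperature scaling does. Part (a) covers interpolated runs of ReLU networks, provided that the input gradient turns on each polynomial piece. This rules out, for example, an open region on which the network is constant.

\subsection{Logistic Regression and Singular Inputs}
Higher jets allow us to drop the density altogether. We say that $\pi_X$ has \textit{dimension at least $s$} if every ball of radius $r$ has probability at most $Cr^s$.

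\begin{theorem}\label{thm:span}
Let $\Omega_X\subset\R^d$ be compact, and let $h$ be real analytic near $[0,1]\times\Omega_X$. Suppose that for every $x\in\Omega_X$ the vectors $\nabla_xh_t(x)$, $t\in[0,1]$, span $\R^d$. Then the path breaks ties for every $\pi_X$ of dimension at least $s>1$.
\end{theorem}

\begin{proof}
At each $(t,x)$, the vectors $\partial_t^j\nabla_xh_t(x)$, $j\ge0$, span $\R^d$. Indeed, by analyticity, a vector orthogonal to all of them is orthogonal to $\nabla_xh_{t'}(x)$ for every $t'$. By compactness, there is a single $q\ge1$ for which the least singular value of $D_x\Jet_t(x)$ is bounded below on $[0,1]\times\Omega_X$. By Taylor's theorem, there is then $r_0>0$ such that $|\Jet_t(x)-\Jet_t(x')|\ge|x-x'|/C$ whenever $|x-x'|\le r_0$. Cover $\Omega_X$ by finitely many sets of diameter at most $r_0$. The preimage under $\Jet_t$ of a ball of radius $r$ meets each of them in a set of diameter at most $Cr$, and so has probability at most $Cr^s$. Lemma \ref{lem:jet} applies with $W\equiv2$.
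\end{proof}

\begin{corollary}\label{cor:logistic}
Fix $N\ge d$ training labels $y_i\in\{0,1\}$. For Lebesgue almost every choice of training inputs $x_1,\dots,x_N\in\R^d$, the logistic regression path
\[
h_t(x)=w_t\cdot x,\qquad\dot w_t=\sum_{i=1}^N\big(y_i-\rho(w_t\cdot x_i)\big)x_i,\qquad w_0=0,
\]
satisfies (i)--(v) for every compactly supported $\pi_X$ of dimension at least $s>1$. For the uniform distribution on a line segment, which has dimension one, all five statements fail.
\end{corollary}

\begin{proof}
We show that the vectors $w_t$ span $\R^d$. Each derivative $w^{(j)}_0$ is a polynomial in the training inputs, so it suffices to find one training set for which some $d$ of these derivatives are linearly independent.

Take $x_i=(2y_i-1)\sqrt i\,\mathbf e_i$ for $i\le d$, where the $\mathbf e_i$ form the standard basis, and $x_i=0$ for $i>d$. The $i$th coordinate of $w_t$ is then $u(it)/\sqrt i$, where $\dot u=\rho(-u)$ and $u(0)=0$. Integrating gives $u+e^u=1+t$, so $u$ is analytic and is not a polynomial. Choose $j_1<\dots<j_d$ with $u^{(j_l)}(0)\ne0$. The determinant of $(w_0^{(j_1)},\dots,w_0^{(j_d)})$ is a nonzero multiple of the generalized Vandermonde determinant $\det(i^{j_l})_{i,l\le d}$, which is nonzero.

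Theorem \ref{thm:span} now gives the first claim. For the second, parametrize the segment by $[0,1]$. The logit depends on this parameter because the $w_t$ span $\R^d$. A function of one input variable cannot move its level sets, so Theorem \ref{thm:deep}(b) applies.
\end{proof}

The order of quantifiers matters here. The run is fixed first, and it involves no randomness. The test distribution and its labeling may then be chosen by an adversary who knows the whole run. The same statement applies to a linear head on frozen features, with $x$ denoting the feature vector.

\section{Conclusion}
We have characterized the paths along which deterministic models inherit the good behavior of logit smoothing. What is required is that training separate inputs with nearly equal logits, and it can do so without noise. For spread paths, this condition decides whether binned ECE, or any other estimator, measures the true ECE at a polynomial rate under arbitrary labels.

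For a fixed spread exponent, our bounds place the best exponent $\beta$ between constant multiples of $c^3$ and $c$, where $c$ is the best tie-breaking exponent. We do not know the correct order. We have also not measured how quickly ties are broken in large training runs, a question that can be studied using only unlabeled data and saved checkpoints.

\begin{thebibliography}{99}

\bibitem[B{\l}asiok et~al.(2023)]{blasiok2023}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. A unifying theory of distance from calibration. \textit{STOC}, 2023.

\bibitem[B{\l}asiok and Nakkiran(2024)]{blasiok2024}
J.~B{\l}asiok and P.~Nakkiran. Smooth ECE: Principled reliability diagrams via kernel smoothing. \textit{ICLR}, 2024.

\bibitem[Bourgain et~al.(2016)]{bdg2016}
J.~Bourgain, C.~Demeter, and L.~Guth. Proof of the main conjecture in Vinogradov's mean value theorem for degrees higher than three. \textit{Ann. of Math.}, 184:633--682, 2016.

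\bibitem[Chidambaram et~al.(2024)]{chidambaram2024}
M.~Chidambaram, H.~Lee, C.~McSwiggen, and S.~Rezchikov. How flawed is ECE? An analysis via logit smoothing. \textit{ICML}, 2024. arXiv:2402.10046.

\bibitem[Ciosek et~al.(2025)]{ciosek2025}
K.~Ciosek, N.~Felicioni, S.~Ghiassian, et~al. Measuring uncertainty calibration. arXiv:2512.13872, 2025.

\bibitem[Ciosek et~al.(2026)]{ciosek2026}
K.~Ciosek, B.~Rafiee, S.~Ghiassian, and N.~Felicioni. The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.

\bibitem[Futami and Fujisawa(2024)]{futami2024}
F.~Futami and M.~Fujisawa. Information-theoretic generalization analysis for expected calibration error. \textit{NeurIPS}, 2024.

\bibitem[Gan et~al.(2022)]{gan2022}
S.~Gan, S.~Guo, and H.~Wang. A restricted projection problem for fractal sets in $\R^n$. arXiv:2211.09508, 2022.

\bibitem[Golse et~al.(1988)]{golse1988}
F.~Golse, P.-L.~Lions, B.~Perthame, and R.~Sentis. Regularity of the moments of the solution of a transport equation. \textit{J. Funct. Anal.}, 76:110--125, 1988.

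\bibitem[Guo et~al.(2017)]{guo2017}
C.~Guo, G.~Pleiss, Y.~Sun, and K.~Q. Weinberger. On calibration of modern neural networks. \textit{ICML}, 2017.

\bibitem[Guo et~al.(2021)]{glyz2021}
S.~Guo, Z.~K. Li, P.-L. Yung, and P.~Zorin-Kranich. A short proof of $\ell^2$ decoupling for the moment curve. \textit{Amer. J. Math.}, 143, 2021. arXiv:1912.09798.

\bibitem[Gupta et~al.(2020)]{gupta2020}
C.~Gupta, A.~Podkopaev, and A.~Ramdas. Distribution-free binary classification: Prediction sets, confidence intervals and calibration. \textit{NeurIPS}, 2020.

\bibitem[Jeon and Oh(2026)]{jeon2026}
S.~Jeon and C.~Oh. Positive measure for restricted projections along smooth non-degenerate curves. arXiv:2608.21822, 2026.

\bibitem[Kakade and Foster(2008)]{kakade2008}
S.~M. Kakade and D.~P. Foster. Deterministic calibration and Nash equilibrium. \textit{J. Comput. System Sci.}, 74:115--130, 2008.

\bibitem[Kaufman(1968)]{kaufman1968}
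R.~Kaufman. On Hausdorff dimension of projections. \textit{Mathematika}, 15:153--155, 1968.

\bibitem[Lee et~al.(2023)]{lee2023}
D.~Lee, X.~Huang, H.~Hassani, and E.~Dobriban. T-Cal: An optimal test for the calibration of predictive models. \textit{J. Mach. Learn. Res.}, 24, 2023.

\bibitem[Marstrand(1954)]{marstrand1954}
J.~M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. \textit{Proc. London Math. Soc.}, 4:257--302, 1954.

\bibitem[Peres and Schlag(2000)]{peres2000}
Y.~Peres and W.~Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \textit{Duke Math. J.}, 102:193--251, 2000.

\bibitem[Pramanik and Seeger(2007)]{pramanik2007}
M.~Pramanik and A.~Seeger. $L^p$ regularity of averages over curves and bounds for associated maximal operators. \textit{Amer. J. Math.}, 129:61--103, 2007.

\bibitem[Wolff(2000)]{wolff2000}
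T.~Wolff. Local smoothing type estimates on $L^p$ for large $p$. \textit{Geom. Funct. Anal.}, 10:1237--1288, 2000.

\bibitem[Zahl(2023)]{zahl2023}
J.~Zahl. On maximal functions associated to families of curves in the plane. arXiv:2307.05894, 2023.

\end{thebibliography}
\end{document}
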